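# Exact Posterior Contraction Exponents of Lévy Adaptive Regression Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the posterior contraction exponent of the Lévy Adaptive Regression Kernel (LARK) model for general kernels and symmetric unimodal Lévy densities, including those of symmetric gamma and $\alpha$-stable fields. The answer is given by an explicit concentration function. For every square-integrable true function, it yields an upper bound on the contraction rate and a lower bound with the same exponent. The main step shows that a draw from any such prior is, with exponentially high probability, close to a short sum of kernels. For Lévy Adaptive B-spline (LABS) regression in dimension $d$, we obtain the rate $(\log n/n)^{s/(2s+d)}$ in Besov spaces below a saturation point, which we compute exactly. With univariate splines of one degree, adaptation over the full smoothness range holds if and only if the Blumenthal–Getoor index is at most one. The Cauchy field is therefore the critical case.

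## 1 Introduction

A basic question about a prior on a regression function is how fast its posterior approaches the truth. For Gaussian process priors there is a general answer. A single concentration function, the sum of a small ball exponent and an approximation term, controls the rate from above (van der Vaart and van Zanten, 2008) and from below (Castillo, 2008). Analysing a new Gaussian prior amounts to estimating these two terms.

This paper develops such a theory for the Lévy Adaptive Regression Kernel (LARK) model of Wolpert et al. (2011). A LARK prior writes the regression function as a sum of kernels whose coefficients and parameters form a Poisson process. Its principal examples are compound Poisson, symmetric gamma and symmetric $\alpha$-stable fields, and in the last two the sum is infinite. Taking B-splines with independent knots as kernels gives the Lévy Adaptive B-spline (LABS) model of Park et al. (2023).

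Rates for kernel mixtures have been obtained one prior at a time. De Jonge and van Zanten (2010) treated mixtures on a grid with Gaussian weights. Naulet and Barat (2018) derived upper bounds in Hölder spaces for symmetric gamma mixtures of smooth kernels, and Naulet and Rousseau (2017) studied mixtures of normal kernels under random design. Oh et al. (2026) proved the rate $n^{-s/(2s+1)}(\log n)^2$ for univariate LABS in Besov spaces. They use a finite Lévy measure, a minimum knot spacing and hyperparameters that depend on $n$.

Other work concerns related non-Gaussian priors. Agapiou et al. (2021) extended the concentration function to $p$-exponential series. Agapiou and Castillo (2024), Agapiou et al. (2026) and Nguyen et al. (2026) obtained adaptation with heavier tails. Many of these last results concern fractional posteriors, for which no sieve is needed (Bhattacharya et al., 2019). In probability, Li and Linde (2004) and Aurzada et al. (2009) bounded small ball probabilities of stable laws by entropy numbers, but these bounds do not match in general. Fageot et al. (2020) related wavelet approximation of Lévy-driven processes to the Blumenthal–Getoor index.

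Two obstacles thus stand in the way of a general theory. The small ball probability of a LARK prior is not known. Moreover, the usual sieve counts all jumps above a threshold, and for a stable field this count is polynomially large and ignores the smoothness of the kernel. We remove both obstacles, with the following results.

1. We define a concentration function from the Lévy measure and prove that it determines the contraction exponent of the ordinary posterior at every true function. When its approximation term dominates polynomially and grows regularly, it determines the rate up to constants.

2. We prove a two-sided small ball estimate for LARK priors, and an exponential inequality that takes the place of Borell's inequality. It follows that a prior mass bound alone implies contraction, up to a logarithmic factor.

3. We apply the theory to LABS with a fixed Lévy measure, in every dimension and for every finite set of degrees. We find exactly which Lévy measures give nearly minimax adaptation in Besov spaces, and the exponent at which the others saturate.

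Section 2 fixes the statistical setting and Section 3 defines the priors. Section 4 states the results, and Section 5 discusses their limits. Proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $P_X$ be the design distribution and $\mathbb H=L^2(P_X)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\operatorname{dist}(h,E)$ for the distance from $h$ to $E\subset\mathbb H$, and $\mathcal N(\eta,E)$ for the $\eta$-covering number of $E$. We set $x\wedge y=\min(x,y)$ and $\log_+x=\max(\log x,0)$. The positive constants $c,C,t_0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the prior, on $P_X$ and on the true parameter. They do not depend on $n$ or on the variables $t,u,M,R$ below.

### 2.2 Model Assumptions

We consider random design regression with unknown variance,

$$y_i\mid x_i\sim N(f_0(x_i),\sigma_0^2),\qquad x_i\overset{iid}{\sim}P_X,\qquad i=1,\dots,n.\tag{2.1}$$

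Here $\theta=(f,\sigma)$, and the loss $\rho(\theta,\theta_0)$ is the Hellinger distance between the laws of $(x_1,y_1)$. We also consider the white noise model

$$Y(h)=\langle f_0,h\rangle+n^{-1/2}W(h),\qquad h\in\mathbb H,\tag{2.2}$$

where $W$ is isonormal, $\theta=f$ and $\rho(\theta,\theta_0)=\|f-f_0\|$. In both models $Y^{(n)}$ denotes the data. The first two assumptions below are in force throughout, and the third is used only for LABS.

- **(A1)** $\mathbb H$ is separable and $f_0\in\mathbb H$.
- **(A2)** In (2.1), $\sigma$ is a priori independent of $f$, with a density bounded away from zero near $\sigma_0$.
- **(A3)** $P_X$ has a density on $[0,1]^d$ that is bounded above and away from zero.

The Hellinger affinity in (2.1) equals

$$\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\int\exp\Big\{-\frac{(f-f_0)^2}{4(\sigma^2+\sigma_0^2)}\Big\}\,dP_X .$$

Hence, in both models,

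$$\rho^2(\theta,\theta_0)\gtrsim\int 1\wedge(f-f_0)^2\,dP_X.\tag{2.3}$$

The posterior *contracts at rate* $\epsilon_n$ if $\Pi(\rho(\theta,\theta_0)>M_n\epsilon_n\mid Y^{(n)})\to0$ for every $M_n\to\infty$. All limits of posterior probabilities are in probability under the truth.

### 2.3 Besov Space

Let $s>0$ and $0<p,q\le\infty$. Write $w(f,x)_p$ for the $L^p([0,1]^d)$ modulus of smoothness of order $\lfloor s\rfloor+1$. The space $B^s_{p,q}([0,1]^d)$ consists of the $f\in L^p$ for which $x^{-s}w(f,x)_p$ belongs to $L^q((0,1),dx/x)$. We use only the consequence $w(f,x)_p\lesssim x^s$. The benchmark is the minimax rate $n^{-s/(2s+d)}$.

## 3 Lévy adaptive regression kernel

Let $\{(\beta_j,\omega_j)\}$ be a Poisson process on $\mathbb R\times\Omega$ with intensity $\nu$, and let $g_\omega\in\mathbb H$ be a measurable family of kernels. The LARK prior $\Pi$ is the law of

$$f=\sum_j\beta_jg_{\omega_j}.\tag{3.1}$$

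We call $a=\beta g_\omega$ an *atom* and regard it as a function of $(\beta,\omega)$. The Lévy measure $\nu$ does not depend on $n$ and satisfies the following conditions.

- **(P1)** $\nu(d\beta,d\omega)=\sum_{k\in S}\lambda_k(\beta)\,d\beta\,\pi_k(d\omega)$. Here $S$ is finite, $\Omega$ is the disjoint union of Polish spaces $\Omega_k$, and $\pi_k$ is any probability measure on $\Omega_k$.
- **(P2)** Each $\lambda_k$ is even, and is nonincreasing and not identically zero on $(0,\infty)$. For some $\kappa\in(0,1]$, $\int(\beta^2\wedge|\beta|^\kappa)\lambda_k(\beta)\,d\beta<\infty$.
- **(P3)** $\|g_\omega\|\le1$, and for some $V>0$, $\mathcal N(\eta,\{g_\omega:\omega\in\Omega\})\lesssim\eta^{-V}$ for $0<\eta\le1$.

Condition (P2) covers compound Poisson fields with centred normal coefficients, symmetric gamma fields, and symmetric $\alpha$-stable fields for all $0<\alpha<2$. Condition (P3) holds for every $P_X$ when the kernels form a VC class bounded by one.

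Given $(|\beta_j|,\omega_j)_j$, the signs of the $\beta_j$ are independent and uniform, and $\sum\beta_j^2<\infty$ almost surely. So (3.1), summed in order of decreasing $|\beta_j|$, converges in $\mathbb H$ even when $\sum|\beta_j|=\infty$. The amount of small jumps is measured by the Blumenthal–Getoor index

$$\alpha_k=\inf\Big\{\alpha>0:\int_0^1\beta^\alpha\lambda_k(\beta)\,d\beta<\infty\Big\}\in[0,2].$$

It is $0$ for compound Poisson and symmetric gamma fields, and $\alpha$ for $\alpha$-stable fields.

For LABS, $S\subset\{0,1,2,\dots\}$ is the set of degrees and $\bar k=\max S$. A point $\omega\in\Omega_k$ consists of $d$ nondecreasing vectors $\xi^{(1)},\dots,\xi^{(d)}$, each with $k+2$ knots in a fixed compact interval containing $[0,1]$. The kernel is

$$g_\omega(x)=\prod_{i=1}^dB_k(x_i;\xi^{(i)}),$$

where $B_k$ is the usual B-spline of degree $k$ (de Boor, 1978). Under $\pi_k$ the vectors are independent ordered samples of uniform knots. No spacing constraint is imposed. Lemma E.1 verifies (P3).

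## 4 Results

### 4.1 Posterior Contraction

The concentration function has two parts. The first depends only on the prior. For $t>0$, define the *Lévy dimension* and its integral by

$$D(t)=\inf_E\Big\{\dim E+\int1\wedge t\operatorname{dist}^2(a,E)\,d\nu\Big\},\qquad\bar D(t)=\int_0^tD(u)\,\frac{du}u,\tag{4.1}$$

where $E$ ranges over finite-dimensional subspaces of $\mathbb H$. Thus $D(t)$ counts the degrees of freedom of the prior at noise level $t^{-1/2}$.

The second part measures approximation. For $t\ge e$, define the *price* of $h\in\mathbb H$ by

$$\ell_t(h)=\log t+\log_+\frac1{\nu(\|a-h\|\le1/t)}\in[1,\infty],$$

and put

$$A_t(f)=\inf_{m\ge0,\ h_1,\dots,h_m\in\mathbb H}\Big\{t\Big\|f-\sum_{j=1}^mh_j\Big\|^2+\sum_{j=1}^m\ell_t(h_j)\Big\}.\tag{4.2}$$

The *concentration function* at $f_0$ and its exponent are

$$\varphi(t)=\log t+\bar D(t)+A_t(f_0),\qquad\gamma=\limsup_{t\to\infty}\frac{\log\varphi(t)}{\log t}\in[0,1].$$

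The bounds are sharpest when one part dominates. By this we mean that, for some $\delta>0$, one of the following holds for all large $t$:

$$1+D(t)\le t^{-\delta}\varphi(t)\qquad\text{or}\qquad\varphi(t)\lesssim D(t).\tag{4.3}$$

**Theorem 4.1.** *Assume (P1)–(P3). The following hold in both (2.1) and (2.2), for every $f_0\in\mathbb H$.*

*(i) Let $\varphi_n\ge\varphi(n)$ and $\epsilon_n=(\varphi_n\log n/n)^{1/2}$. If $\epsilon_n\to0$, the posterior contracts at rate $\epsilon_n$. If $1+D(n)\le n^{-\delta}\varphi_n$ for some $\delta>0$ and all large $n$, the same holds with $\epsilon_n=(\varphi_n/n)^{1/2}$.*

*(ii) If $\gamma>0$ and $r>(1-\gamma)/2$, then*

$$\Pi(\|f-f_0\|\le n^{-r}\mid Y^{(n)})\to0$$

*along a subsequence. This holds along the full sequence if $\gamma$ is a limit.*

*(iii) Suppose that (4.3) holds and that $\varphi(Kt)\ge cK^\delta\varphi(t)$ for all $K\ge1$ and $t\ge t_0$. Then, for every $M_n\to\infty$,*

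$$\Pi\big(\|f-f_0\|\le M_n^{-1}(\varphi(n)/n)^{1/2}\mid Y^{(n)}\big)\to0.$$

In the white noise model all three parts concern the same loss. There, for $0<r<1/2$, the sequence $n^{-r}$ is a contraction rate if $r<(1-\gamma)/2$ and is not one if $r>(1-\gamma)/2$.

The proof, in Appendix D, rests on two theorems about the prior, which are proved in Appendix C. The first says that the whole series (3.1) can be replaced by about $D(t)$ kernels.

**Theorem 4.2.** *Assume (P1)–(P3). For $t\ge t_0$, $u\ge1$ and $(1+D(t))e^u\le M\le t$,*

$$\Pi\Big(A_t(f)>C\,\frac{M\log t}{u}\Big)\le7e^{-M}.$$

The second describes the prior mass near $f_0$ through

$$\Phi_t(f_0)=-\log\int e^{-t\|f-f_0\|^2/2}\,\Pi(df).$$

**Theorem 4.3.** *Assume (P1)–(P3). For all $t>0$,*

$$\tfrac1{50}D(t)\le\Phi_t(0)\le\tfrac32\bar D(t).\tag{4.4}$$

*For every $f_0\in\mathbb H$ and $t\ge t_0$,*

$$\varphi(t)/\log t\lesssim1+\Phi_t(f_0)\lesssim\varphi(t).\tag{4.5}$$

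*Under (4.3), $\Phi_t(f_0)\asymp\varphi(t)$ for large $t$.*

The two sides of (4.4) have the same order whenever $D$ is comparable to a regularly varying function of positive index.

These theorems show that LARK priors need no separate sieve condition. Suppose that $\Pi(\|f-f_0\|\le\epsilon_n)\ge e^{-n\epsilon_n^2}$, with $n\epsilon_n^2\ge1$ and $\epsilon_n\log n\to0$. Then $\Phi_n(f_0)\le\frac32n\epsilon_n^2$, so (4.5) and Theorem 4.1(i) give contraction at rate $\epsilon_n\log n$.

### 4.2 Posterior Contraction of LABS in Besov Spaces

Define the saturation index, with the convention $1/0=\infty$, by

$$s_*=\min_{k\in S}s_k,\qquad s_k=\begin{cases}k+1/\alpha_k,&\alpha_k\le1,\\(k+1)/\alpha_k,&\alpha_k>1.\end{cases}$$

**Theorem 4.4.** *Consider a LABS prior satisfying (P1) and (P2), in either model, and assume (A3). Let $f_0\in B^s_{p,q}([0,1]^d)$ with*

$$d\Big(\frac1p-\frac12\Big)_+<s<\bar k+1.$$

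*Suppose that $f_0$ is bounded, or that $\lambda_{\bar k}(\beta)\gtrsim\beta^{-C}$ for $\beta\ge1$.*

*(i) If $s<ds_*$, the posterior contracts at rate $(\log n/n)^{s/(2s+d)}$.*

*(ii) If $s\ge ds_*$, it contracts at rate $n^{-r}$ for every $0<r<s_*/(2s_*+1)$. For every $r>s_*/(2s_*+1)$,*

$$\Pi(\rho(\theta,\theta_0)\le n^{-r}\mid Y^{(n)})\to0$$

*along a subsequence. For stable fields this holds along the full sequence.*

The proof is in Appendix E. The lower bound holds at every such $f_0$, and in (2.1) it holds for the Hellinger loss.

**Corollary 4.5.** *LABS attains the minimax exponent for all bounded $f_0$ in the range of Theorem 4.4 if and only if $ds_*\ge\bar k+1$. For $d=1$ this condition is*

$$\alpha_k\le\frac1{\bar k+1-k}\qquad\text{for all }k\in S.$$

*For $d\ge2$ and a single degree, it always holds.*

*Proof.* If $ds_*\ge\bar k+1$, part (i) covers the whole range. Otherwise part (ii) excludes the minimax exponent for $ds_*<s<\bar k+1$. The special cases follow from the formula for $s_k$, which also gives $s_k\ge(k+1)/2$. ∎

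For example, univariate $\alpha$-stable LABS of degree $k$ adapts over the full range when $\alpha\le1$. When $\alpha>1$ it saturates at the exponent $(k+1)/(2k+2+\alpha)$. The transition comes from the independence of the knots. Below $\alpha=1$, the roughness of the prior is due to single knots. Above it, the roughness is due to B-splines in which $k+1$ knots nearly coincide.

Mixing degrees can also be harmful. Quadratic Cauchy LABS adapts to all $s<3$, but adding a linear Cauchy field lowers the saturation index to $2$.

## 5 Concluding Remarks

The contraction exponent of a LARK prior is determined by the Lévy dimension of the prior and by the price of a sparse approximation to the truth. For LABS, this gives an exact criterion for adaptation in terms of the degrees and the Blumenthal–Getoor indices. The approximation range $s<\bar k+1$ is larger than the range $s<\min(\bar k,\bar k-1+1/p)$ of Oh et al. (2026), and the prior is not tuned to the sample size.

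Three limitations remain. When the Lévy dimension dominates, parts (i) and (iii) of Theorem 4.1 differ by a factor $\sqrt{\log n}$. For general kernels in model (2.1), the lower bound concerns $L^2(P_X)$ while the upper bound concerns the Hellinger distance. Finally, we do not treat asymmetric Lévy measures or hyperpriors on the intensity. It would be useful to know whether a gamma hyperprior removes the saturation in Theorem 4.4.

# Appendix

## A Preliminaries

### A.1 Definitions and Notation

Write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$. For a positive trace class operator $T$, let $\operatorname{df}_t(T)=\operatorname{tr}\{tT(I+tT)^{-1}\}$. Then

$$\log\det(I+tT)=\int_0^t\operatorname{df}_u(T)\,\frac{du}u,\qquad\frac{\det(I+tT+t\,v\otimes v)}{\det(I+tT)}=1+t\langle v,(I+tT)^{-1}v\rangle.\tag{A.1}$$

We use Campbell's formula, $\mathbb E\exp\sum_j\psi(\beta_j,\omega_j)=\exp\int(e^\psi-1)\,d\nu$.

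The function $D$ is nondecreasing and $D(t)/t$ is nonincreasing. Taking $E=\{0\}$ gives $D(t)\lesssim t^{\kappa/2}$ for $t\le1$. Therefore

$$D(t)\le\bar D(t),\qquad\bar D(3t)\le3\bar D(t),\qquad\bar D(t)\le C+D(t)\log_+t.\tag{A.2}$$

By (P2), $\int_{|\beta|>x}\lambda_k\lesssim x^{-2}$ for $x\le1$, and $\int_{|\beta|>x}\lambda_k\lesssim x^{-\kappa}$ for $x\ge1$. Taking $m=0$ in (4.2) gives $A_t(f)\le t\|f\|^2$.

### A.2 Sieve Construction

The sieves are the sets $\mathcal F(t,R)=\{f:A_t(f)\le R\}$. They are Borel because $A_t$ is upper semicontinuous.

**Lemma A.1.** *For $t\ge t_0$ and $0<R\le t$, we have $\log\mathcal N\big(6\sqrt{R/t},\mathcal F(t,R)\big)\le15R$.*

*Proof.* For an integer $i\ge\log t$, let $U_i=\{h:\ell_t(h)\le i\}$. Consider points of $U_i$ whose norms and mutual distances exceed $2/t$. The corresponding sets $\{\|a-h\|\le1/t\}$ are disjoint, and each has $\nu$-mass at least $te^{-i}$. They lie in $\{|\beta|>1/t\}$, which has mass at most $Ct^2$. A maximal such family, together with $0$, is therefore a $2/t$-net of $U_i$ with at most $1+Cte^i\le e^{3i}$ points.

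For $f\in\mathcal F(t,R)$, choose $h_1,\dots,h_m$ with value at most $2R$ in (4.2). Put $i_j=\lceil\ell_t(h_j)\rceil$, so that $m\le2R$ and $\sum i_j\le4R$. Replace each $h_j$ by a nearest point in the net of $U_{i_j}$. The new sum is within $\sqrt{2R/t}+4R/t\le6\sqrt{R/t}$ of $f$. There are at most $2^{4R}$ sequences $(i_j)$, and each gives at most $e^{12R}$ sums. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $X,X'$ be random elements of $\mathbb H$ with characteristic functions $e^{-\Psi},e^{-\Psi'}$, where $\Psi\le\Psi'$ are real. Then, for every $h\in\mathbb H$,*

$$\mathbb Ee^{-t\|X'-h\|^2/2}\le\mathbb Ee^{-t\|X\|^2/2}.$$

*Proof.* Let $P$ be an orthogonal projection of finite rank, and let $Z$ be standard normal on its range. By Fubini's theorem,

$$\mathbb Ee^{-t\|P(X'-h)\|^2/2}=\mathbb Ee^{-i\sqrt t\langle Z,h\rangle-\Psi'(\sqrt tZ)}\le\mathbb Ee^{-\Psi(\sqrt tZ)}=\mathbb Ee^{-t\|PX\|^2/2}.$$

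Let $P$ increase to $I$. ∎

**Lemma B.2.** *Let $\sum\|v_j\|^2<\infty$ and $T=\sum v_j\otimes v_j$. For every finite-dimensional subspace $E$,*

$$\operatorname{df}_t(T)\le\dim E+\sum_j1\wedge t\operatorname{dist}^2(v_j,E).$$

*Proof.* Let $E'$ be spanned by $E$ and the $v_j$ with $t\operatorname{dist}^2(v_j,E)>1$. Compute the trace of $tT(I+tT)^{-1}$ in a basis adapted to $E'$. Bound its quadratic form by that of $I$ on $E'$, and by that of $tT$ on the orthogonal complement. ∎

**Lemma B.3.** *Let $\varepsilon_j$ be independent uniform signs, and let $K$ be a symmetric matrix with eigenvalues in $[0,1]$. For $M>0$,*

$$\mathbb P(\varepsilon^\top K\varepsilon>4M+2\operatorname{tr}K)\le e^{-M}.$$

*Consequently, for square-summable $v_j\in\mathbb H$, we have $\|\sum\varepsilon_jv_j\|^2\le(4M+2)\sum\|v_j\|^2$ with probability at least $1-e^{-M}$.*

*Proof.* For a standard normal vector $Z$,

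$$\mathbb Ee^{\varepsilon^\top K\varepsilon/4}=\mathbb Ee^{Z^\top K^{1/2}\varepsilon/\sqrt2}\le\mathbb Ee^{Z^\top KZ/4}=\det(I-K/2)^{-1/2}\le e^{\operatorname{tr}K/2}.$$

Markov's inequality gives the first claim. For the second, take $K$ to be the Gram matrix divided by its trace, and pass to infinite sums by Fatou's lemma. ∎

The next lemma selects a few vectors while controlling the size of their coefficients. Its proof uses the regularised determinantal sampling of Dereziński et al. (2020).

**Lemma B.4.** *Let $h,v_1,\dots,v_N\in\mathbb H$ and $b_1,\dots,b_N\ge0$. Put $T=\sum v_j\otimes v_j$ and $Q=t\langle h,(I+tT)^{-1}h\rangle$. There are an index set $\mathcal J$ and numbers $c_j$ such that*

$$|\mathcal J|\le8\operatorname{df}_t(T),\qquad t\Big\|h-\sum_{j\in\mathcal J}c_jv_j\Big\|^2\le4Q,\qquad\sum_{j\in\mathcal J}|c_j|b_j\le\Big(32\,Q\sum_{j=1}^Nb_j^2\Big)^{1/2}.$$

*Proof.* Discard zero vectors, and put $p_j=t\langle v_j,(I+tT)^{-1}v_j\rangle\in(0,1)$. Then $\sum p_j=\operatorname{df}_t(T)$. Include each $j$ in $\mathcal J$ independently with probability $p_j$, and set

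$$\tilde T=\sum_{j\in\mathcal J}p_j^{-1}v_j\otimes v_j,\qquad\tilde Q=t\langle h,(I+t\tilde T)^{-1}h\rangle.$$

Both $\det(I+t\tilde T)$ and $\det(I+t\tilde T+t\,h\otimes h)$ are affine in each inclusion indicator. Their expectations are thus obtained by replacing each indicator with its mean. In particular, $\det(I+t\tilde T)/\det(I+tT)$ is the density of a probability measure $\mathbb Q$. By (A.1),

$$\mathbb E_{\mathbb Q}\tilde Q=Q,\qquad\mathbb Q(j\in\mathcal J)=p_j\{1+(p_j^{-1}-1)p_j\}\le2p_j.$$

Three applications of Markov's inequality give an outcome with

$$|\mathcal J|\le8\operatorname{df}_t(T),\qquad\tilde Q\le4Q,\qquad\sum_{j\in\mathcal J}b_j^2/p_j\le8\sum_{j=1}^Nb_j^2.$$

The ridge regression identity states that

$$\tilde Q=\min_z\Big\{\sum_{j\in\mathcal J}z_j^2+t\Big\|h-\sum_{j\in\mathcal J}z_jp_j^{-1/2}v_j\Big\|^2\Big\}.$$

Take $c_j=z_jp_j^{-1/2}$ at the minimiser and apply the Cauchy–Schwarz inequality. ∎

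## C Proofs of Theorems 4.2 and 4.3

### C.1 Proof of Theorem 4.2

Put $m=M/u$ and $\tau=u^{-1/2}$. Since $u\le\log t$, we have $1/t<\tau\le1$ and $M\le m\log t$.

Suppose that $0\le\psi\le1$ and $\int\psi\,d\nu\le C\{u+D(t)\}$. Since $\{u+D(t)\}e^{u/2}\le M$, Campbell's formula gives $\mathbb E\exp\{\frac u2\sum\psi(\beta_j,\omega_j)\}\le e^{CM}$. Hence

$$\sum_j\psi(\beta_j,\omega_j)\le2(C+1)m\quad\text{with probability at least }1-e^{-M}.\tag{C.1}$$

Let $\Omega^\circ$ consist of the $\omega\in\Omega_k$, $k\in S$, such that

$$\pi_k\{\omega':\|g_{\omega'}-g_\omega\|\le1/(2t)\}\ge t^{-V-2}.$$

By (P3), $\Omega_k$ can be partitioned into at most $Ct^V$ cells on which $g$ has diameter at most $1/(2t)$. A point outside $\Omega^\circ$ lies in a cell of mass less than $t^{-V-2}$. Thus $\pi_k(\Omega_k\setminus\Omega^\circ)\lesssim t^{-2}$.

Fix $b_0\in(0,1]$ with $\min_k\lambda_k(b_0)>0$. If $\omega\in\Omega^\circ$ and $|b|\le b_0/2$, then $\nu(\|a-bg_\omega\|\le1/t)\gtrsim t^{-V-3}$. Splitting a general coefficient into such pieces, we obtain for $\omega\in\Omega^\circ$ and $b\in\mathbb R$ that

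$$bg_\omega\text{ is a sum of vectors of total price at most }C(1+|b|)\log t.\tag{C.2}$$

Choose $\eta\in(0,1/t)$ with $\int_{|\beta|\le\eta}\beta^2\,d\nu\le t^{-2}$. Let

$$\mathcal Z_1=\{|\beta|>\tau\}\cup\{|\beta|>1/t,\ \omega\notin\Omega^\circ\},\qquad\mathcal Z_2=\{\eta<|\beta|\le\tau,\ \omega\in\Omega^\circ\},$$

and let $\mathcal Z_3$ be the rest of $\mathbb R\times\Omega$. Write $f=f_1+f_2+f_3$ accordingly, and $a_j=\beta_jg_{\omega_j}$.

*Step 1: keeping the atoms of $f_1$.* We have $\nu(\mathcal Z_1)\lesssim u$, so by (C.1) the sum $f_1$ has at most $Cm$ terms.

To bound their prices, divide $\{|\beta|>1/t\}$ into the shell $1/t<|\beta|\le1$, numbered $0$, and the shells $2^{i-1}<|\beta|\le2^i$ for $i\ge1$. Shell $i$ has mass $\mu_i\lesssim t^22^{-i\kappa}$. It can be partitioned into $N_i\lesssim(2^it)^{V+1}$ cells $U$ on which $a$ has diameter at most $1/t$. On such a cell, $\ell_t(a)\le\log t+\log_+\{1/\nu(U)\}$. For $0<\vartheta<1$, Hölder's inequality gives

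$$\int_{|\beta|>1/t}e^{\vartheta\ell_t(a)}\,d\nu\le t^\vartheta\sum_{i\ge0}\big(\mu_i+N_i^\vartheta\mu_i^{1-\vartheta}\big).$$

Fix $\vartheta$ with $\vartheta(V+1)<\kappa(1-\vartheta)$. The right side is then at most $t^{\vartheta C_1}$ for a constant $C_1$. By Campbell's formula,

$$\mathbb E\exp\Big\{\vartheta\sum_{|\beta_j|>1/t}\big(\ell_t(a_j)-C_1\log t\big)_+\Big\}\le e.$$

Outside two events of probability at most $e^{-M}$ each, the atoms of $f_1$ therefore have total price at most $Cm\log t+(M+1)/\vartheta\lesssim m\log t$.

*Step 2: compressing $f_2$.* This is a finite sum $\sum\varepsilon_jv_j$, where $v_j=|\beta_j|g_{\omega_j}$ and the $\varepsilon_j$ are conditionally independent signs. Let $T=\sum v_j\otimes v_j$.

Choose a deterministic $E$ with value at most $1+D(t)$ in (4.1). Then $\dim E\le Me^{-u}\le m$. Apply (C.1) to $\psi=1\wedge t\operatorname{dist}^2(a,E)$ and to $\psi=u\beta^2\mathbf 1_{\mathcal Z_2}$. With Lemma B.2, this gives

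$$\operatorname{df}_t(T)\lesssim m,\qquad\sum_{\mathcal Z_2}\beta_j^2\lesssim m/u.$$

Let $G$ be the Gram matrix of the $v_j$ and $K=tG(I+tG)^{-1}$. Then $t\langle f_2,(I+tT)^{-1}f_2\rangle=\varepsilon^\top K\varepsilon$ and $\operatorname{tr}K=\operatorname{df}_t(T)$. By Lemma B.3, this quadratic form is at most $CM$. These bounds exclude three further events.

Apply Lemma B.4 with $h=f_2$ and $b_j=|\beta_j|$. It yields $\tilde f_2=\sum_{j\in\mathcal J}c_j'g_{\omega_j}$ with

$$|\mathcal J|\lesssim m,\qquad t\|f_2-\tilde f_2\|^2\lesssim M,\qquad\sum|c_j'|\lesssim\sqrt{Mm/u}=m.$$

By (C.2), $\tilde f_2$ is a sum of vectors of total price at most $Cm\log t$.

*Step 3: discarding $f_3$.* On $\mathcal Z_3$ we have $|\beta|\le1/t$, and $\int_{\mathcal Z_3}t^2\beta^2\,d\nu\lesssim1$. By (C.1), $\sum_{\mathcal Z_3}\beta_j^2\lesssim m/t^2\le1/t$. Lemma B.3 then gives $t\|f_3\|^2\lesssim M$. This excludes two more events.

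Outside the seven excluded events, using $f_1+\tilde f_2$ in (4.2) gives $A_t(f)\lesssim M+m\log t\lesssim m\log t$. ∎

### C.2 Proof of Theorem 4.3

*Step 1: comparison with Gaussian mixtures.* Conditionally Gaussian representations are a standard tool for stable laws (Li and Linde, 2004). Here we use a comparison in their place. The characteristic function of $f$ is $e^{-\Psi}$, where $\Psi(h)=\int(1-\cos\langle h,a\rangle)\,d\nu$. Put $\Psi_G(h)=\int(1-e^{-\langle h,a\rangle^2/2})\,d\nu$. We claim that

$$\tfrac17\Psi_G\le\Psi\le3\Psi_G.$$

The upper bound follows from $1-\cos x\le3(1-e^{-x^2/2})$. For the lower bound, each $\lambda_k$ is a mixture of indicators of intervals $[-b,b]$, and

$$\frac1{2b}\int_{-b}^b(1-\cos\beta x)\,d\beta=1-\frac{\sin bx}{bx}\ge\frac{1\wedge b^2x^2}7\ge\frac1{14b}\int_{-b}^b(1-e^{-\beta^2x^2/2})\,d\beta.$$

Let $T_v=\sum a_j\otimes a_j$ over a Poisson process of intensity $v\nu$, and put

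$$F(v)=\mathbb E\det(I+tT_v)^{-1/2}.$$

A vector $X$ that is $N(0,T_v)$ given $T_v$ has characteristic function $e^{-v\Psi_G}$, and $\mathbb Ee^{-t\|X\|^2/2}=F(v)$. By Lemma B.1,

$$-\log F(1/7)\le\Phi_t(0)\le-\log F(3),\qquad\Phi_t(f_0)\ge\Phi_t(0).\tag{C.3}$$

*Step 2: proof of (4.4).* Lemma B.2 gives $\mathbb E\operatorname{df}_u(T_3)\le3D(u)$. Jensen's inequality and (A.1) then give $-\log F(3)\le\frac32\bar D(t)$.

To bound $F$ from above, first let $\nu$ be finite. Put $U=\det(I+tT_v)^{-1/2}$. Differentiating in the intensity (Last and Penrose, 2017, Chapter 19) and using (A.1),

$$-F'(v)=\mathbb E\Big[U\int\Big\{1-\big(1+t\langle a,(I+tT_v)^{-1}a\rangle\big)^{-1/2}\Big\}\,d\nu\Big].$$

Let $\hat E$ be spanned by the eigenvectors of $T_v$ with eigenvalue above $1/t$. Then

$$\langle a,(I+tT_v)^{-1}a\rangle\ge\tfrac12\operatorname{dist}^2(a,\hat E),\qquad\dim\hat E\le3\log(1/U).$$

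Since $1-(1+y/2)^{-1/2}\ge(1\wedge y)/6$, the inner integral is at least $\{D(t)-\dim\hat E\}/6$ by (4.1). Concavity gives $\mathbb E[U\log(1/U)]\le F\log(1/F)$. Thus $L=-\log F$ satisfies

$$L'(v)\ge\tfrac16\{D(t)-3L(v)\},\qquad L(0)=0.$$

It follows that $L(1/7)\ge\frac13(1-e^{-1/14})D(t)\ge D(t)/50$.

This argument uses only the finiteness of $\nu$, so in general we may apply it to the restriction of $\nu$ to $\{|\beta|>\eta\}$. The restriction can only increase $F$, and it lowers $D(t)$ by at most $t\int_{|\beta|\le\eta}\beta^2\,d\nu$. Letting $\eta\to0$ proves (4.4).

*Step 3: the upper bound in (4.5).* Choose $h_1,\dots,h_m$ with value at most $A_t(f_0)+1$ in (4.2). Then $m\le A_t(f_0)+1\lesssim t$. For each $j$, choose a measure $\nu_j\le\nu/(2m)$ carried by $\{\|a-h_j\|\le1/t\}$, with total mass

$$p_j=\frac{1\wedge\nu(\|a-h_j\|\le1/t)}{2m}=\frac{t\,e^{-\ell_t(h_j)}}{2m}.$$

Let $\check\nu_j$ be its image under $\beta\mapsto-\beta$. The measure $\nu^\circ=\nu-\sum_j(\nu_j+\check\nu_j)$ is nonnegative and symmetric. Realise the Poisson process as a superposition of independent processes with these intensities, and let $f^\circ$ be the sum generated by $\nu^\circ$.

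With probability at least $e^{-1}\prod p_j$, each $\nu_j$ produces exactly one point and no $\check\nu_j$ produces any. This event is independent of $f^\circ$, and on it

$$\|f-f_0\|^2\le3\|f^\circ\|^2+3m^2/t^2+3\Big\|f_0-\sum h_j\Big\|^2.$$

Since $\nu^\circ\le\nu$, Lemma B.1 gives $\mathbb Ee^{-3t\|f^\circ\|^2/2}\ge e^{-\Phi_{3t}(0)}$. Therefore

$$\Phi_t(f_0)\le\Phi_{3t}(0)+1+\frac{3m^2}{2t}+\frac{3t}2\Big\|f_0-\sum h_j\Big\|^2+\sum_{j=1}^m\Big\{\ell_t(h_j)+\log\frac{2m}t\Big\}.$$

By (4.4), (A.2) and $m\lesssim t$, this is at most $C\varphi(t)$.

*Step 4: the lower bounds.* Write $\Phi=\Phi_t(f_0)$. By its definition,

$$\Pi\big(t\|f-f_0\|^2/2\le\Phi+1\big)\ge e^{-\Phi}-e^{-\Phi-1}>7e^{-\Phi-3}.$$

Let $1\le u\le\log t$ and $M=\Phi+3+(1+D(t))e^u$. If $M\le t$, Theorem 4.2 shows that this ball contains an $f$ with $A_t(f)\le CM\log t/u$. We then use $A_t(f_0)\le2A_t(f)+2t\|f-f_0\|^2$. If $M>t$, we use $A_t(f_0)\le t\|f_0\|^2$. In either case,

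$$A_t(f_0)\lesssim\frac{\log t}u\big\{\Phi+(1+D(t))e^u\big\}.\tag{C.4}$$

By (C.3) and (4.4), $D(t)\le50\Phi$. Together with (A.2) and (C.4) for $u=1$, this proves the lower bound in (4.5). It also gives $\varphi(t)\lesssim\Phi$ in the second case of (4.3).

In the first case of (4.3), assume without loss of generality that $\delta\le1$, and take $u=\frac\delta2\log t$. Then (A.2) and (C.4) give $\varphi(t)\le C\Phi+o(\varphi(t))$, so again $\varphi(t)\lesssim\Phi$. ∎

## D Proof of Theorem 4.1

Let $\Lambda_n(\theta)$ be the likelihood ratio against the truth, and let $Z_n=\int\Lambda_n\,d\Pi$.

**Lemma D.1.** *If $K_n\to\infty$, then $Z_n\ge e^{-K_n\varphi(n)}$ with probability tending to one. Consequently, $\Pi(B_n\mid Y^{(n)})\to0$ whenever $-\log\Pi(B_n)/\varphi(n)\to\infty$.*

*Proof.* Define a probability measure $\Pi'$ by weighting the prior of $f$ with $e^{-n\|f-f_0\|^2/2}$. In (2.1), also condition on $|\sigma-\sigma_0|\le n^{-1/2}$. By (A2) and (4.5), its Kullback–Leibler divergence from $\Pi$ satisfies

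$$K(\Pi',\Pi)+\frac n2\int\|f-f_0\|^2\,d\Pi'\le\Phi_n(f_0)+C\log n\lesssim\varphi(n).$$

On the support of $\Pi'$, we have $\mathbb E_0(-\log\Lambda_n)\lesssim n\|f-f_0\|^2+1$. Jensen's inequality gives

$$-\log Z_n\le K(\Pi',\Pi)-\int\log\Lambda_n\,d\Pi',$$

so $\mathbb E_0(-\log Z_n)\lesssim\varphi(n)$. Also $\mathbb E_0\log_+Z_n\le\mathbb E_0Z_n=1$. Hence $\mathbb E_0\log_+(1/Z_n)\lesssim\varphi(n)$, and Markov's inequality proves the first claim. The second follows from $\mathbb E_0\int_{B_n}\Lambda_n\,d\Pi=\Pi(B_n)$. ∎

*Proof of (i).* Given $M_n\to\infty$, choose $K_n\to\infty$ so slowly that $K_n=o(M_n^2)$ and $K_n\epsilon_n^2\to0$. Apply Theorem 4.2 with $t=n$ and $M=K_n\varphi_n$. Take $u=1$ for the first assertion and $u=\delta\log n$ for the second. In both cases,

$$\Pi(f\notin\mathcal F_n)\le7e^{-K_n\varphi_n},\qquad\mathcal F_n=\mathcal F(n,R_n),\qquad R_n=CK_nn\epsilon_n^2=o(n).$$

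By Lemma D.1 we may restrict attention to $\mathcal F_n$. By Lemma A.1, it is covered by at most $e^{15R_n}$ balls of radius $\eta_n=6\sqrt{R_n/n}=o(1\wedge M_n\epsilon_n)$.

We use the standard tests (Ghosal and van der Vaart, 2007, Lemmas 2 and 5). In either model, for every $\theta_1$, there is a test of $\theta_0$ against $\{\theta:\rho(\theta,\theta_1)\le\rho(\theta_1,\theta_0)/18\}$ with both errors at most $e^{-cn\rho^2(\theta_1,\theta_0)}$.

In (2.2), apply these tests at the centres of the covering balls that meet $\{\rho(\theta,\theta_0)>M_n\epsilon_n\}$. In (2.1), do the same for $\mathcal F_n\times[\sigma_0/4,2\sigma_0]$, which is covered by at most $ne^{15R_n}$ Hellinger balls of radius $C\eta_n$. The other values of $\sigma$ are handled as follows.

- For each centre $f_1$, reject if more than $3/4$ of the observations satisfy $|y_i-f_1(x_i)|\le\sigma_0$. This inequality has probability less than $0.69$ under the truth. By Chebyshev's inequality, it has probability at least $7/8$ when $\sigma<\sigma_0/4$, $\|f-f_1\|\le\eta_n$ and $n$ is large.
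- Reject if fewer than half of the observations satisfy $|y_i-f_0(x_i)|\le\sigma_0$. This inequality has probability above $0.68$ under the truth, and below $0.39$ whenever $\sigma>2\sigma_0$.

By Hoeffding's inequality, these additional tests have errors at most $e^{-cn}$.

Let $\chi_n$ be the maximum of all the tests, and put $J_n=n(1\wedge M_n^2\epsilon_n^2)$. Since $\log n\le\varphi_n\lesssim R_n=o(J_n)$, we have $\mathbb E_0\chi_n\to0$. Moreover,

$$\mathbb E_0\Big[(1-\chi_n)\int_{\{f\in\mathcal F_n,\ \rho(\theta,\theta_0)>M_n\epsilon_n\}}\Lambda_n\,d\Pi\Big]\le e^{-cJ_n}.$$

As $J_n/\varphi(n)\to\infty$, the lower bound on $Z_n$ in Lemma D.1 completes the proof.

*Proof of (ii).* For all $t,\zeta>0$, Markov's inequality gives

$$\Pi(\|f-f_0\|\le\zeta)\le\exp\{t\zeta^2/2-\Phi_t(f_0)\}.\tag{D.1}$$

Fix $0<\delta<\gamma/2$. By (4.5), $\Phi_t(f_0)\ge t^{\gamma-\delta}$ along a sequence $t\to\infty$. For these $t$, take

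$$\zeta^2=t^{\gamma-\delta-1},\qquad n=\big\lfloor t^{(\gamma-2\delta)/(\gamma+\delta)}\big\rfloor.$$

The bound in (D.1) is at most $\exp(-t^{\gamma-\delta}/2)$, while eventually $\varphi(n)\le t^{\gamma-2\delta}$. By Lemma D.1, the ball has vanishing posterior mass. If $\delta$ is small enough, then eventually $\zeta\ge n^{-r}$. When $\gamma$ is a limit, every large $t$ can be used, and so every large $n$ occurs.

*Proof of (iii).* Take $t=M_n^2n$ and $\zeta^2=\varphi(n)/t$. Theorem 4.3 gives $\Phi_t(f_0)\gtrsim M_n^{2\delta}\varphi(n)$. Apply (D.1) and Lemma D.1. ∎

## E Proof of Theorem 4.4

Write $\xi^L=(\xi_1,\dots,\xi_{k+1})$ and $\xi^R=(\xi_2,\dots,\xi_{k+2})$. The divided difference definition of a B-spline and the Hermite–Genocchi formula give, for almost every $x$,

$$B_k(x;\xi)=[\xi^R](\cdot-x)_+^k-[\xi^L](\cdot-x)_+^k=\mathbb P(W^\top\xi^L\le x<W^\top\xi^R).\tag{E.1}$$

Here $W$ is uniform on the simplex of probability vectors in $\mathbb R^{k+1}$. Repeated knots are allowed.

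**Lemma E.1.** *Condition (P3) holds with $V=2d(\bar k+2)$. For every $\omega\in\Omega_k$ and $0<\eta\le1$,*

$$\pi_k\{\omega':\|g_{\omega'}-g_\omega\|\le\eta\}\gtrsim\eta^V.$$

*Proof.* By (E.1), $0\le B_k\le1$ and $\|B_k(\cdot;\xi)-B_k(\cdot;\xi')\|_{L^1}\le2\|\xi-\xi'\|_\infty$. Hence $\|g_\omega-g_{\omega'}\|^2\lesssim\|\omega-\omega'\|_\infty$. Both claims follow, since $\omega$ consists of $d(k+2)$ uniform knots. ∎

**Lemma E.2.** *As $t\to\infty$, $D(t)\le t^{1/(2s_*+1)+o(1)}$.*

*Proof.* By taking sums of subspaces in (4.1), we may treat each degree $k$ separately. By (A3) we may use Lebesgue measure. Choose $\alpha'\in(\alpha_k,2]$, or $\alpha'=2$ if $\alpha_k=2$. Choose also $0<\alpha''<\alpha'\wedge1$.

Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree at most $k$ on the $2^j$ dyadic cells of $[0,1]$, and let $P_{-1}=0$. For distinct points $z_0,\dots,z_k$,

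$$[z_0,\dots,z_k](\cdot-x)_+^k=\sum_i\frac{(z_i-x)_+^k}{\prod_{l\ne i}(z_i-z_l)}.$$

Let $G(\xi)$ be the sum of $\prod_{l\ne i}|z_i-z_l|^{-1}$ over $i$ and over $z\in\{\xi^L,\xi^R\}$. Then $\mathbb EG^{\alpha''}<\infty$. Indeed, bound $G^{\alpha''}$ by the corresponding sum over all choices among the unordered knots. Given $z_i$, the factors $|z_i-z_l|^{-\alpha''}$ are independent with bounded means.

On each cell, deleting the terms whose knot lies in that cell leaves a polynomial and changes $B_k$ by at most $2^{-jk}G$. Approximating by zero instead costs at most $1$. At most $k+2$ cells contain a knot, so

$$\|B_k-P_jB_k\|_{L^2}\lesssim2^{-j/2}(1\wedge2^{-jk}G).$$

Consequently $\mathbb E\|(P_j-P_{j-1})B_k\|_{L^2}^{\alpha'}\lesssim2^{-j\upsilon}$, where $\upsilon=\alpha'/2+k\alpha''$.

For $J\ge1$, let $E_J$ be the sum of the ranges of $\bigotimes_{i=1}^d(P_{j_i}-P_{j_i-1})$ over $j_1+\dots+j_d\le J$. Orthogonality, the inequality $\alpha'/2\le1$ and the independence of the knot vectors give

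$$\dim E_J\lesssim J^{d-1}2^J,\qquad\int\operatorname{dist}^{\alpha'}(g_\omega,E_J)\,d\pi_k\lesssim J^{d-1}2^{-J\upsilon}.$$

The set $\{|\beta|>1\}$ has finite mass. On its complement use $1\wedge y\le y^{\alpha'/2}$. The contribution of degree $k$ to $D(t)$ is then at most

$$CJ^{d-1}\big(2^J+t^{\alpha'/2}2^{-J\upsilon}\big).$$

Take $2^J\asymp t^{\alpha'/(\alpha'+2+2k\alpha'')}$ to balance the terms. As $\alpha'\to\alpha_k$ and $\alpha''\to\alpha_k\wedge1$, this exponent tends to $1/(2s_k+1)$. ∎

**Lemma E.3.** *Under the assumptions of Theorem 4.4, $A_t(f_0)\lesssim t(\log t/t)^{2s/(2s+d)}$.*

*Proof.* We use the classical selection of large coefficients at each level, as in Dũng (2011). We may assume $p\le2$.

Let $S_j$ be, on each dyadic cube of side $2^{-j}$, a best $L^p$ approximation to $f_0$ by polynomials of degree at most $\lfloor s\rfloor\le\bar k$ in each variable. The Whitney estimate states that $\|f_0-S_j\|_{L^p}\lesssim w(f_0,2^{-j})_p$ (DeVore and Popov, 1988). Put $S_{-1}=0$. For a cube $Q$ of level $j$, let $u_Q$ be the supremum of $|S_j-S_{j-1}|$ on $Q$. Equivalence of norms on polynomials gives

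$$\Big(\sum_{Q\text{ of level }j}u_Q^p\Big)^{1/p}\lesssim2^{-j(s-d/p)}.$$

Since $s>d(1/p-1/2)$, the series $\sum_j(S_j-S_{j-1})$ converges to $f_0$ in $L^2$.

Choose $\eta>0$ with $s>(d+\eta)(1/p-1/2)$. Keep all polynomial pieces at levels $j\le J$. At each level $j>J$, keep the $m_j=\lfloor2^{Jd-\eta(j-J)}\rfloor$ pieces with the largest $u_Q$. The discarded part of level $j$ has $L^2$ norm at most

$$C2^{-jd/2}(m_j+1)^{1/2-1/p}2^{-j(s-d/p)}\lesssim2^{-Js}\,2^{-(j-J)\{s-(d+\eta)(1/p-1/2)\}}.$$

Thus $O(2^{Jd})$ pieces, all of level $O(J)$, approximate $f_0$ within $C2^{-Js}$. Take $2^{Jd}\asymp(t/\log t)^{d/(2s+d)}$.

The Bernstein polynomials of degree $\bar k$ on an interval are B-splines whose knots are repetitions of its endpoints. Each piece is therefore a sum of $(\bar k+1)^d$ terms $bg_\omega$, with $\omega\in\Omega_{\bar k}$ and $|b|\lesssim u_Q\le t^C$.

If $\lambda_{\bar k}$ has a polynomial lower bound, each such term has price $O(\log t)$. To see this, perturb $b$ by at most $1/(2t)$ and $g_\omega$ by at most $1/\{2t(1+|b|)\}$, and use Lemma E.1.

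If instead $f_0$ is bounded, then $\|S_j\|_{L^p(Q)}\lesssim\|f_0\|_{L^p(Q)}$ shows that the $u_Q$ are uniformly bounded. Split each $b$ into boundedly many parts of size at most $b_0/2$, with $b_0$ as in Appendix C.1. Each part again has price $O(\log t)$.

In both cases $A_t(f_0)\lesssim t2^{-2Js}+2^{Jd}\log t$, which proves the claim. ∎

**Lemma E.4.** *Suppose that $s_*<\infty$, and let $s'>s_*$. For infinitely many integers $N$,*

$$\Pi\Big(\int1\wedge(f-f_0)^2\,dP_X\le cN^{-2s'}\Big)\le e^{-cN}.$$

*For stable fields this holds for all large $N$.*

*Proof.* Let $k$ attain $s_*$. Put $l=1$ if $\alpha_k\le1$, and $l=k+1$ otherwise. Then $s_*=l/\alpha_k+k+1-l$. Define $\alpha'<\alpha_k$ by $s'=l/\alpha'+k+1-l$.

By the definition of $\alpha_k$, we have $\tau^{\alpha'}\int_\tau^\infty\lambda_k\to\infty$ along some sequence $\tau\to0$. For a stable field this holds along every such sequence. Put $N=\lceil\tau^{-\alpha'/l}\rceil$ and divide $[0,1/3]$ into equal cells $I_1,\dots,I_N$.

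Let $\mathcal Z_i$ be the set of $(\beta,\omega)\in\mathbb R\times\Omega_k$ satisfying the following conditions:

- $|\beta|>\tau$;
- in the first coordinate, $\xi_1$ lies in the second fifth of $I_i$, the knots $\xi_2,\dots,\xi_l$ lie in its last fifth, and the remaining knots lie in $[2/3,1]$;
- in every other coordinate, the B-spline is at least $c_0$ on $[1/3,2/3]$.

For small $c_0$ the last condition has positive probability, because a B-spline is positive inside its support. The sets $\mathcal Z_i$ are disjoint, and

$$\nu(\mathcal Z_i)\gtrsim N^{-l}\int_\tau^\infty\lambda_k\to\infty.$$

By raising the threshold on $|\beta|$, shrink each of them to mass exactly one.

An atom $a$ from $\mathcal Z_i$ is a polynomial of degree at most $k$ in $x_1$ on every other cell. It vanishes when $x_1$ is in the first fifth of $I_i$. On the fourth fifth,

$$B_k(x_1;\xi)=\frac{(x_1-\xi_1)^k}{\prod_{j=2}^{k+1}(\xi_j-\xi_1)}\gtrsim N^{-(k+1-l)}.$$

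So $|a|\ge\eta:=c_1N^{-s'}$ there, provided $x'=(x_2,\dots,x_d)\in[1/3,2/3]^{d-1}$. We take $c_1\le1$.

Define

$$\Gamma_i(h)=\int_{[1/3,2/3]^{d-1}}\inf_P\int_{I_i}1\wedge\{h(x_1,x')-P(x_1)\}^2\,dx_1\,dx',$$

where $P$ ranges over polynomials of degree at most $k$. The outer integral is omitted when $d=1$. Note that $\Gamma_i(h-h')\le2\Gamma_i(h)+2\Gamma_i(h')$.

By the Remez inequality, there is $c_2\in(0,1)$, depending only on $k$, with the following property. If $|P|\le c_2\eta$ on at least half of the first fifth of $I_i$, then $|P|\le\eta$ on $I_i$. Therefore either $|2a-P|>c_2\eta$ on half of the first fifth, or $|2a-P|\ge\eta$ on the whole fourth fifth. It follows that

$$\Gamma_i(2a)\ge c_3\eta^2/N.$$

Each $\mathcal Z_i$ contains exactly one Poisson point with probability $1/e$, independently over $i$. Condition on everything except the signs of these single points. For such an $i$, the quantity $\Gamma_i(f-f_0)$ depends only on the $i$th sign, because the other atoms in question are absorbed into $P$. For at least one of the two signs it is at least $c_3\eta^2/(4N)$.

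The number of cells with $\Gamma_i(f-f_0)\ge c_3\eta^2/(4N)$ therefore stochastically dominates a binomial variable with parameters $N$ and $1/(2e)$. By (A3),

$$\int1\wedge(f-f_0)^2\,dP_X\gtrsim\sum_i\Gamma_i(f-f_0),$$

and Hoeffding's inequality completes the proof. ∎

*Proof of Theorem 4.4.* If $s<ds_*$, then $1/(2s_*+1)<d/(2s+d)$. By Lemmas E.1–E.3 and (A.2), the second assertion of Theorem 4.1(i) applies with $\varphi_n=Cn(\log n/n)^{2s/(2s+d)}$. This proves (i).

If $s\ge ds_*$, the same lemmas give $\varphi(n)\le n^{1/(2s_*+1)+o(1)}$. Theorem 4.1(i) yields the upper bound in (ii).

For the lower bound, let $r>s_*/(2s_*+1)$. Choose $s'>s_*$ and $\delta\in(0,1)$ with $s'/(2s_*+1-\delta)<r$. For the integers $N$ of Lemma E.4, consider all $n$ with

$$(N-1)^{2s_*+1-\delta}<n\le N^{2s_*+1-\delta}.$$

Then $\varphi(n)=o(N)$ and $n^{-r}=o(N^{-s'})$. By (2.3) and Lemma E.4, eventually $\Pi(\rho(\theta,\theta_0)\le n^{-r})\le e^{-cN}$. Lemma D.1 shows that the posterior mass of this set tends to zero. For stable fields every large $n$ is covered. ∎

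## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52.

Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

Agapiou, S., Dashti, M. and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27.

Aurzada, F., Lifshits, M. and Linde, W. (2009). Small deviations of stable processes and entropy of the associated random operators. *Bernoulli* 15.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

de Boor, C. (1978). *A Practical Guide to Splines.* Springer.

de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Ann. Statist.* 38.

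Dereziński, M., Liang, F. and Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *AISTATS*.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

Dũng, D. (2011). Optimal adaptive sampling recovery. *Adv. Comput. Math.* 34.

Fageot, J., Unser, M. and Ward, J. P. (2020). The $n$-term approximation of periodic generalized Lévy processes. *J. Theoret. Probab.* 33.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Li, W. V. and Linde, W. (2004). Small deviations of stable processes via metric entropy. *J. Theoret. Probab.* 17.

Naulet, Z. and Barat, É. (2018). Some aspects of symmetric Gamma process mixtures. *Bayesian Anal.* 13.

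Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electron. J. Stat.* 11.

Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of Lévy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.

Park, S., Oh, H.-S. and Lee, J. (2023). Lévy adaptive B-spline regression via overcomplete systems. *Statist. Sinica* 33.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.

Wolpert, R. L., Clyde, M. A. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Statist.* 39.
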